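\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\conv}{conv}

\title{Geodesic PD Control Across the Cut Locus:\\ Curvature Comparison, Sampling, and Tethered Quadrotors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the geodesic proportional-derivative (PD) law, which pulls a fully actuated mechanical system toward its target along a shortest path. The usual analysis imposes a gain condition that keeps the state away from the cut locus, where the law can jump. This condition is shown to be unnecessary. On a complete Riemannian manifold, with critically damped or overdamped gains, the Euclidean PD response bounds the distance to every target along every Carath\'eodory solution, disturbances included, if and only if the sectional curvature is nonnegative. On every compact manifold, all positive gains give a global exponential input-to-state estimate for these solutions. For bounded Lipschitz disturbances, such a solution exists from almost every initial state and is the only Filippov solution. On compact manifolds, a sampled law with a half-step prediction and a small period $h$ converges from every state and tolerates errors of order $h^2$, which is optimal in general. Combined with a sufficiently fast attitude loop, it stabilizes a quadrotor on a rigid tether from every position and attitude, given bounds on the initial velocities and a nonzero equilibrium thrust. Explicit conditions on the gains and the initial attitude keep the cable taut and the thrust unsaturated.
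\end{abstract}

\section{Introduction}

A quadrotor on a taut tether moves on a sphere. Like a spacecraft or a robot arm, it has a configuration space in which a position error cannot be formed by subtraction. The natural substitute is the shortest path to the target. Pulling along this path in proportion to its length, and damping the velocity, gives the geodesic PD law of Bullo, Murray and Sarti \cite{BMS}. Nguyen, Nicotra and Garone \cite{NNG} use it as the outer loop of a cascade for tethered quadrotors, extending the planar design of \cite{NNaG}. They obtain local stability, and add a reference governor to enlarge the domain of attraction and enforce the constraints.

The law can jump on the cut locus of the target, where shortest paths cease to be unique, and the standard analysis avoids this set. In \cite{BMS,NNG}, the proportional gain must exceed a threshold that grows without bound with the initial speed. The general theory of \cite{BM} works in sublevel sets of a smooth error function, and the recent design of \cite{KB} stays within the injectivity radius. The group $SO(3)$ has been treated directly: Johnson and Beard \cite{JB} prove global attractivity of a logarithmic law, and report an earlier global exponential result based on a hybrid description.

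On other manifolds, large domains of attraction have been obtained by changing the controller. Continuous feedback cannot be globally stabilizing on a compact manifold \cite{BB}. Morse potentials give almost global regulation \cite{Kod} and, on homogeneous spaces, almost global tracking \cite{WK}, with exponential estimates near the target. Hybrid controllers are global \cite{MST,CCSS}, but need a switching logic and a family of potentials or charts.

This paper shows that the geodesic law itself needs no gain condition. The results are as follows.
\begin{enumerate}
\item If the sectional curvature is nonnegative, every Carath\'eodory solution obeys the bounds of the linear PD loop, with the same constants. The pointwise bound characterizes nonnegative curvature (Theorem~\ref{th:comparison}).
\item On every compact manifold, these solutions satisfy a global exponential input-to-state stability (ISS) estimate for all positive gains. On every complete manifold, the undisturbed ones converge exponentially, uniformly on bounded sets. Global uniformity fails on the hyperbolic plane, which has no cut locus (Theorem~\ref{th:general}). Existence and uniqueness hold from almost every state (Proposition~\ref{pr:wellposed}).
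\item On every compact manifold, a sampled law with a half-step prediction and a small period works from every state, with a measurement error margin of optimal order (Theorem~\ref{th:sampled}).
\item With this outer loop and a fast inner loop, the rigidly tethered quadrotor converges from every position and attitude, semi-globally in the velocities (Theorem~\ref{th:cascade}). For small outer gains and a suitable initial attitude, the constraints hold without a reference governor (Proposition~\ref{pr:constraints}).
\end{enumerate}

The starting point is the cross term in the Lyapunov function of \cite{BMS} and \cite[Appendix~B]{NNG}. This term is discontinuous, but along a trajectory it can only jump downward. The reason is the classical semiconcavity of the squared distance, obtained by the method of support functions \cite{Pet}. Hessian comparison was used for damped second-order flows in \cite{AOBL}, on domains with unique geodesics. Semiconcave Lyapunov functions \cite{Rif} and the use of sampling against measurement errors \cite{Son} are established tools for discontinuous feedback. Those works use continuous Lyapunov functions, whereas the ones below are discontinuous. The half-step prediction is borrowed from the leapfrog integrator \cite{HLW}.

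\section{Problem Statement}

Consider the tethered quadrotor of \cite{NNG},
\begin{equation}\label{eq:uav}
m\ddot p=TR\hat z-mg\hat z-T_c\hat r,\qquad |p|=L,\qquad
\dot R=R\omega^\wedge,\qquad J\dot\omega=-\omega\times J\omega+\tau .
\end{equation}
Here $p\in\R^3$ is the position, $\hat r=p/L$, $\hat z$ is the vertical unit vector, $R\in SO(3)$ is the attitude, $\omega$ is the angular velocity, and $\omega^\wedge x=\omega\times x$. The mass is $m$, the inertia is $J=J^T>0$, and the inputs are the thrust $T$ and the torque $\tau$. The constraints are
\begin{equation}\label{eq:constraints}
0\le T\le T_{max},\qquad
T_c=\ip{TR\hat z-mg\hat z}{\hat r}+m|\dot p|^2/L\ \ge\ T_{c,min}\ge0 .
\end{equation}
As in \cite{NNG}, the cable is massless, the torque is not limited, and contact with the ground is not modeled.

If the attitude can be imposed instantaneously, the position dynamics is a fully actuated system on a sphere. We therefore consider any smooth, complete, connected Riemannian manifold $M$ without boundary, of dimension $n$. Given a target $p_d\in M$, define
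\[
d(p)=\dist(p,p_d),\qquad V=\tfrac12d^2,\qquad
\E(p)=\{e\in T_pM:\ \exp_p(-e)=p_d,\ |e|=d(p)\}.
\]
Each \emph{error vector} $e\in\E(p)$ corresponds to a shortest path from $p$ to $p_d$. The sets $\E(p)$ are nonempty and compact, and $\E$ has a closed graph. Off the cut locus of $p_d$, the function $V$ is smooth and $\E=\{\nabla V\}$. The geodesic PD loop is
\begin{equation}\label{eq:loop}
\dot p=v,\qquad D_tv=-k_pe-k_dv+w,\qquad e(t)\in\E(p(t)),
\end{equation}
where $D_t$ is the covariant derivative, $k_p,k_d>0$, and $w(t)\in T_{p(t)}M$ is a measurable, locally bounded disturbance. On the sphere, this is the outer loop of \cite{NNG} without its regularization of the geodesic direction.

A \emph{solution} is understood in the sense of Carath\'eodory: $(p,v)$ is locally absolutely continuous, $e$ is measurable, and the differential equations hold almost everywhere. The choice among shortest paths is arbitrary and may vary in time. A \emph{relaxed solution} is defined in the same way with $\conv\E$ in place of $\E$. Relaxed solutions include the Filippov solutions of every tie-breaking rule.

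The objective is to estimate all solutions of \eqref{eq:loop}, on their whole interval of definition, and then to stabilize \eqref{eq:uav} subject to \eqref{eq:constraints}. The letters $C,c,\lambda$ denote positive constants that may change from line to line.

\section{Onboard Control}

The outer loop is studied first, on a general manifold. The attitude dynamics is then restored.

\subsection{Ideal Attitude Dynamics}

The first lemma is a standard consequence of the second variation formula. Its proof is included because it is needed at cut points and for every shortest path.

\begin{lemma}\label{le:support}
Let $e\in\E(p)$, and let the sectional curvature be at least $-\kappa^2$ along the corresponding shortest path. There is a smooth function $\varphi\ge V$ near $p$ such that
\begin{equation}\label{eq:support}
\varphi(p)=V(p),\qquad \nabla\varphi(p)=e,\qquad
\Hess\varphi(p)(\xi,\xi)\le\big(1+\tfrac13\kappa^2d(p)^2\big)|\xi|^2 .
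\end{equation}
Moreover, on each compact coordinate ball there is a constant $C$ such that
\begin{equation}\label{eq:chart}
V(x')\le V(x)+e^\flat\cdot(x'-x)+C|x'-x|^2\qquad\text{for all }x,x'\text{ and }e\in\E(x),
\end{equation}
where $e^\flat$ is the covector associated with $e$.
\end{lemma}

\begin{proof}
Let $\gamma(s)=\exp_p((s-1)e)$ for $0\le s\le1$. Extend a small $\xi\in T_pM$ to a parallel field $\xi(s)$ along $\gamma$, and set
\[
\varphi(\exp_p\xi)=\frac12\int_0^1\big|\partial_s\exp_{\gamma(s)}(s\xi(s))\big|^2\,ds .
\]
This is the energy of a curve from $p_d$ to $\exp_p\xi$. Hence $\varphi\ge V$, with equality at $p$. The first variation is $\ip{e}{\xi}$. The second variation is
\[
\int_0^1\big(|\xi|^2-s^2\ip{\mathrm{Rm}(\xi,\gamma')\gamma'}{\xi}\big)\,ds ,
\]
where $\mathrm{Rm}$ is the curvature tensor. This gives \eqref{eq:support}. The energy is smooth in $(p,e,\xi)$, and $(p,e)$ ranges over a compact set when $p$ does. Taylor's formula therefore gives \eqref{eq:chart} for $|x'-x|$ below a uniform threshold. Increasing $C$ covers the other pairs.
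\end{proof}

By \eqref{eq:chart}, $\E(p)=\{\nabla V(p)\}$ wherever $V$ is differentiable.

Call a function of time \emph{admissible} if it is locally the sum of an absolutely continuous function and a nonincreasing one. By Lebesgue's theorem on monotone functions, an admissible $f$ is differentiable almost everywhere and
\begin{equation}\label{eq:admissible}
f(t)-f(s)\le\int_s^t\dot f\qquad\text{for all }s<t .
\end{equation}
Stieltjes integration by parts shows that the product of an admissible function and a nonnegative $C^1$ function is admissible. The next lemma shows that the cross term has this property, however often the trajectory meets the cut locus.

\begin{lemma}\label{le:cross}
Along any solution of \eqref{eq:loop}, the functions $|e|^2$ and $|v|^2$ are locally Lipschitz, and $b=\ip{e}{v}$ is admissible. Almost everywhere,
\begin{align}
\tfrac{d}{dt}|e|^2&=2b,\qquad \tfrac{d}{dt}|v|^2=-2k_pb-2k_d|v|^2+2\ip{v}{w},\label{eq:gram1}\\
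\dot b&\le\Lambda|v|^2-k_p|e|^2-k_db+\ip{e}{w}.\label{eq:gram2}
\end{align}
Here $\Lambda=1$ if the sectional curvature is nonnegative. In general, $\Lambda=1+\kappa^2D^2/3$ as long as $d(p)\le D$, where $-\kappa^2$ is a lower curvature bound on $\{d\le D\}$.
\end{lemma}

\begin{proof}
The velocity is locally Lipschitz, and the second identity in \eqref{eq:gram1} follows from \eqref{eq:loop}. The function $a(t)=V(p(t))=|e(t)|^2/2$ is also locally Lipschitz. By \eqref{eq:chart}, for all $t,t'$ in a short interval,
\[
a(t')\le a(t)+b(t)(t'-t)+C(t'-t)^2 .
\]
Thus $\dot a=b$ wherever $a$ is differentiable. Exchanging $t$ and $t'$ and adding shows that $b(t)-2Ct$ is nonincreasing. Hence $b$ is admissible.

Fix a time $t$ at which $b$ and $v$ are differentiable and \eqref{eq:loop} holds. Let $\varphi$ be the function of Lemma~\ref{le:support} for $(p(t),e(t))$. As $s\to0$,
\begin{align*}
a(t+s)&=a(t)+b(t)s+\tfrac12\dot b(t)s^2+o(s^2),\\
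\varphi(p(t+s))&=a(t)+b(t)s+\tfrac12\big(\Hess\varphi(v,v)+\ip{e}{D_tv}\big)s^2+o(s^2).
\end{align*}
Since $a\le\varphi\circ p$, it follows that $\dot b\le\Lambda|v|^2+\ip{e}{D_tv}$, which is \eqref{eq:gram2}.
\end{proof}

For $\Lambda=1$, these are the relations of the Euclidean PD loop, with one equality replaced by an inequality. To exploit this, define
\[
A=\begin{bmatrix}0&1\\-k_p&-k_d\end{bmatrix},\qquad
Q_P=P_{11}|e|^2+2P_{12}\ip{e}{v}+P_{22}|v|^2
\]
for any symmetric $2\times2$ matrix $P$.

\begin{proposition}\label{pr:transfer}
Let $M$ have nonnegative sectional curvature, and let $P(t)$ be $C^1$ and symmetric with $P_{12}\ge0$. Every solution of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:transfer}
Q_P(t)\le Q_P(0)+\int_0^t\Big(Q_{\dot P+A^TP+PA}+2\ip{P_{12}e+P_{22}v}{w}\Big)\,ds .
\end{equation}
The condition $P_{12}\ge0$ holds automatically if $A^TP+PA\le0$.
\end{proposition}

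\begin{proof}
The function $Q_P$ is admissible by Lemma~\ref{le:cross}. Apply \eqref{eq:admissible}, \eqref{eq:gram1} and \eqref{eq:gram2}. The last claim follows from $(A^TP+PA)_{11}=-2k_pP_{12}$.
\end{proof}

Thus every quadratic Lyapunov function of the scalar linear loop remains valid on all of $TM$. Time-varying forms give a pointwise comparison. Let $\alpha$ and $\beta$ solve $\ddot x+k_d\dot x+k_px=0$ with $(x,\dot x)(0)=(1,0)$ and $(0,1)$, respectively. Let $t_*$ be the first positive zero of $\alpha$, with $t_*=\infty$ when $k_d^2\ge4k_p$. Both $\alpha$ and $\beta$ are nonnegative on $[0,t_*)$.

\begin{theorem}\label{th:comparison}
Fix any $k_p,k_d>0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $M$ has nonnegative sectional curvature.
\item[(b)] For every target and every disturbance, every solution of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:comparison}
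\dist(p(t),p_d)\le\big|\alpha(t)e(0)+\beta(t)v(0)\big|+\int_0^t\beta(t-s)|w(s)|\,ds,\qquad 0\le t<t_* .
\end{equation}
\end{enumerate}
When they hold, every solution also has the following properties for all $t\ge0$.
\begin{enumerate}
\item[(c)] If $k_d^2<4k_p$, the norm $S=(k_p|e|^2+k_d\ip{e}{v}+|v|^2)^{1/2}$ satisfies
\[
S(t)\le \mathrm e^{-k_dt/2}S(0)+\int_0^t\mathrm e^{-k_d(t-s)/2}|w(s)|\,ds .
\]
\item[(d)] If $\gamma$ is the $H_\infty$ norm of $1/(s^2+k_ds+k_p)$, then, with $C$ depending only on the gains,
\[
\int_0^td(p)^2\,ds\le\gamma^2\int_0^t|w|^2\,ds+C\big(|e(0)|^2+|v(0)|^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following fact. If $Q,f\ge0$ and $Q(t)\le Q(0)+2\int_0^tf\sqrt Q$ on an interval, then $\sqrt{Q(t)}\le\sqrt{Q(0)}+\int_0^tf$. To see it, add $\delta>0$ to the right-hand side of the hypothesis, differentiate its square root, and let $\delta\to0$.

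Assume (a) and fix $t_1<t_*$. On $[0,t_1]$, define the row vector $\ell(t)=(\alpha(t_1-t),\beta(t_1-t))$ and the matrix $P=\ell^T\ell$. Since $\dot\alpha=-k_p\beta$ and $\dot\beta=\alpha-k_d\beta$, we have $\dot\ell=-\ell A$. Therefore $\dot P+A^TP+PA=0$. Moreover, $P_{12}=\ell_1\ell_2\ge0$ and $Q_P=|\ell_1e+\ell_2v|^2$. Proposition~\ref{pr:transfer} gives
\[
Q_P(t)\le Q_P(0)+2\int_0^t\beta(t_1-s)|w|\sqrt{Q_P}\,ds .
\]
As $\sqrt{Q_P(t_1)}=d(p(t_1))$, statement (b) follows.

For (c), choose $P$ so that $Q_P=\mathrm e^{k_dt}S^2$. Again $\dot P+A^TP+PA=0$ and $P_{12}>0$. Since $|v+k_de/2|\le S$, the same fact applies with $f=\mathrm e^{k_dt/2}|w|$.

For (d), the Kalman--Yakubovich--Popov lemma \cite{Ran} provides a constant symmetric $P$ such that
\[
Q_{A^TP+PA}+2\ip{P_{12}e+P_{22}v}{w}\le\gamma^2|w|^2-|e|^2
\]
for all scalars $e,v,w$. Summing over components gives the same inequality for vectors. Taking $w=0$ shows that $A^TP+PA\le0$. Hence $P_{12}\ge0$, and $P\ge0$ because $A$ is Hurwitz. Now apply \eqref{eq:transfer}.

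Finally, assume (b). Take $w=0$, $p(0)$ near $p_d$, and any $v(0)$. The solution is smooth for small $t$. The squares of the two sides of \eqref{eq:comparison} have equal values and equal first derivatives at $t=0$. Comparing second derivatives gives $\Hess V(v(0),v(0))\le|v(0)|^2$. Let $u,\xi\in T_{p_d}M$ be orthonormal, with sectional curvature $K(u,\xi)$, and transport $\xi$ parallel along $r\mapsto\exp_{p_d}(ru)$. The Jacobi equation gives the standard expansion
\[
\Hess V(\xi,\xi)=1-\tfrac13K(u,\xi)r^2+O(r^3).
\]
Thus $K(u,\xi)\ge0$. Since $p_d$ is arbitrary, (a) holds.
\end{proof}

The response functions, the decay rate and the gain $\gamma$ are sharp on every such manifold, because \eqref{eq:loop} is the scalar linear loop along a short geodesic through $p_d$. The theorem covers spheres, projective spaces, Grassmannians, compact Lie groups with bi-invariant metrics, and their products with $\R^n$. Together with $\frac{d}{dt}|v|\le-k_d|v|+k_pd(p)+|w|$, it gives global exponential ISS with constants that do not depend on $M$. For $k_d^2\ge4k_p$, the ultimate position error is at most $\|w\|_\infty/k_p$.

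The bounds also apply to tracking on homogeneous manifolds of nonnegative curvature. The feedforward of \cite[proof of Theorem~1]{WK} reduces tracking to regulation through a time-dependent isometry, which preserves both the distance and $|w|$. Using the geodesic law in place of the navigation function of \cite{WK} then yields \eqref{eq:loop} for the tracking error.

The next theorem removes the curvature assumption.

\begin{theorem}\label{th:general}
Fix any $k_p,k_d>0$, and write $z=d(p)+|v|$.
\begin{enumerate}
\item[(a)] If $M$ is compact, there are $C,\lambda>0$ such that every solution of \eqref{eq:loop} satisfies
\begin{equation}\label{eq:iss}
z(t)\le C\mathrm e^{-\lambda t}z(0)+C\|w\|_{L^\infty(0,t)} .
\end{equation}
\item[(b)] If $M$ is complete and $w=0$, then for every $r>0$ there are $C,\lambda>0$ such that \eqref{eq:iss} holds for every solution with $z(0)\le r$.
\item[(c)] On the hyperbolic plane, the constants in (b) cannot be chosen independently of $r$.
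\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $d(p)$ is bounded by the diameter. In case (b), it is bounded in terms of $r$, since $k_p|e|^2+|v|^2$ is nonincreasing by \eqref{eq:gram1}. Closed balls are compact, so in both cases \eqref{eq:gram2} holds with a fixed $\Lambda\ge1$. Let $\eta=k_d/(2\Lambda)$ and
\[
W=\tfrac12(k_p+\eta k_d)|e|^2+\eta b+\tfrac12|v|^2
=\tfrac12(k_p+\eta k_d-\eta^2)|e|^2+\tfrac12|v+\eta e|^2 .
\]
This function is admissible and comparable to $z^2$. By Lemma~\ref{le:cross} and Young's inequality,
\[
\dot W\le-\tfrac12k_d|v|^2-\eta k_p|e|^2+\ip{v+\eta e}{w}\le-2\lambda W+C|w|^2 .
\]
Applying \eqref{eq:admissible} to $\mathrm e^{2\lambda t}W$ proves (a) and (b).

For (c), use polar coordinates about $p_d$, with metric $d\rho^2+\sinh^2\!\rho\,d\phi^2$. The angular momentum $j=\dot\phi\sinh^2\!\rho$ satisfies $\frac{d}{dt}j=-k_dj$ and $|j|\le|v|\sinh\rho$. Start at distance $\rho_0$ with unit speed in the angular direction. At time $t=\rho_0/k_d$, we have $j=\mathrm e^{-\rho_0}\sinh\rho_0$, which tends to $1/2$ as $\rho_0\to\infty$. A uniform estimate would give $z(t)\le C(\rho_0+1)\mathrm e^{-\lambda\rho_0/k_d}\to0$, and hence $j\to0$, a contradiction.
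\end{proof}

Since \eqref{eq:loop} is discontinuous, the existence of solutions requires proof. The following proposition settles existence and uniqueness outside a null set, with no assumption on the structure of the cut locus.

\begin{proposition}\label{pr:wellposed}
Let $w=w(t,p,v)$ be bounded, continuous, and locally Lipschitz in $(p,v)$, locally uniformly in $t$. For almost every initial state in $TM$, there is exactly one relaxed solution on $[0,\infty)$, and it is a solution of \eqref{eq:loop}.
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:wellposed}.
\end{proof}

In particular, the undisturbed geodesic PD loop is almost globally asymptotically stable in the sense of Filippov, on every complete manifold and for all positive gains. For relaxed solutions, an exceptional set is unavoidable: resting at the antipode of a sphere is one of them. We do not claim that a Carath\'eodory solution starts from every state of the exceptional set. The sampled law introduced next has no exceptional set.

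\subsection{Presence of Attitude Dynamics}

The small gain argument of \cite{NNG} treats the rate of the desired attitude as a bounded input. This fails at the cut locus, where the desired attitude jumps. In addition, memoryless discontinuous laws can be defeated by arbitrarily small measurement noise \cite{MST}. Both difficulties are removed by sampling the outer loop.

\subsubsection{Inner and Outer Loop Dynamics}

Let $M$ be compact and isometrically embedded in $\R^N$, which is always possible \cite{Nash}. Let $\Pi(p)$ be the orthogonal projection onto $T_pM$. Given $0<h\le1$, set $t_k=kh$, $I_k=[t_k,t_{k+1})$, $p_k=p(t_k)$ and $v_k=v(t_k)$.

At time $t_k$, the controller computes a point $y_k\in M$ that approximates the position half a step ahead, and selects any $e_k\in\E(y_k)$. The sampled loop and its prediction error are
\begin{equation}\label{eq:sampled}
D_tv=-k_p\Pi(p)e_k-k_dv+w\quad\text{on }I_k,\qquad
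\delta_k=\dist\big(y_k,\exp_{p_k}(hv_k/2)\big).
\end{equation}
The number $\delta_k$ accounts for measurement and computation errors. The feedback is smooth on each $I_k$, so no existence issue arises.

The prediction matters. On the unit circle, suppose that the whole PD law is evaluated at $(p_k,v_k)$ and held. Start at the antipode with speed $u=hk_p\pi/(2-hk_d)$, where $hk_d<2$, and break each tie against the velocity. The held acceleration has magnitude $k_p\pi+k_du=2u/h$. The state then returns to the antipode at every sample, with its velocity reversed.

For the quadrotor, $M$ is the sphere of radius $L$ and $y_k=\exp_{p_k}(hv_k/2)$. With $K_{p,t}=mk_p$, $K_{d,t}=mk_d$ and a constant pull $T_p>0$, define
\begin{equation}\label{eq:force}
F_k=mg\hat z+T_pp_k/L-K_{p,t}e_k-K_{d,t}v_k,\qquad T=|F_k|\quad\text{on }I_k .
\end{equation}
Set $R_{-1}=R(0)$. The desired attitude $R_k$ is obtained from $R_{k-1}$ by a rotation of minimal angle $\theta_k\in[0,\pi]$ that aligns $R_{k-1}\hat z$ with $F_k$. If $F_k=0$, take $R_k=R_{k-1}$. Thus $F_k=|F_k|R_k\hat z$, and no heading is prescribed.

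On $I_k$, let $\tilde q=(\tilde q_0,\tilde q_v)$ be a continuous unit quaternion of $R^TR_k$ with $\tilde q_0(t_k)\ge0$. The inner loop is the PD law of \cite{NNG}, with the same scaling of the gains:
\begin{equation}\label{eq:torque}
\tau=\varepsilon^{-2}\tilde q_v-\chi\varepsilon^{-1}\omega,\qquad \chi,\varepsilon>0 .
\end{equation}
Projecting \eqref{eq:uav} onto the tangent plane gives \eqref{eq:sampled}, with $\delta_k=0$ and
\begin{equation}\label{eq:w}
mw=\Pi(p)\big[(TR\hat z-F_k)+T_p(p_k-p)/L+K_{d,t}(v-v_k)\big].
\end{equation}

To measure the attitude error, let
\[
H=\big(|\tilde q-1|^2+\tfrac12\varepsilon^2\omega^TJ\omega\big)^{1/2}.
\]
Let $H_k$ be its value just before the update at $t_k$, with $H_0^2=\frac12\varepsilon^2\omega(0)^TJ\omega(0)$. The following lemma bounds the first term of \eqref{eq:w}.

\begin{lemma}\label{le:inner}
There are $C_0,c_0>0$, depending only on $J$ and $\chi$, such that if $H_k\le1/4$, then on $I_k$
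\[
H(t)\le(H_k+\theta_k/2)\min\{1,C_0\mathrm e^{-c_0(t-t_k)/\varepsilon}\},\qquad
|TR\hat z-F_k|\le2|F_k|H(t).
\]
\end{lemma}

\begin{proof}
At the update, $\tilde q$ is multiplied by a unit quaternion at distance $2\sin(\theta_k/4)$ from $1$. A change of sign that makes $\tilde q_0$ nonnegative does not increase $|\tilde q-1|$. Hence
\[
H(t_k)\le H_k+2\sin(\theta_k/4)\le\min\{H_k+\theta_k/2,\sqrt3\}.
\]
In the time $t/\varepsilon$ and with $\Omega=\varepsilon\omega$, the inner loop on $I_k$ is
\[
\tilde q_0'=\tfrac12\ip{\Omega}{\tilde q_v},\qquad
\tilde q_v'=-\tfrac12(\tilde q_0\Omega+\Omega\times\tilde q_v),\qquad
J\Omega'=-\Omega\times J\Omega+\tilde q_v-\chi\Omega .
\]
This system does not depend on $\varepsilon$. Since $|\tilde q-1|^2=2(1-\tilde q_0)$, it satisfies $(H^2)'=-\chi|\Omega|^2$. The compact invariant set $\{H^2\le3\}$ excludes $\tilde q=-1$, so LaSalle's principle shows that all of it is attracted to $(1,0)$. The linearization there, $J\tilde q_v''+\chi\tilde q_v'+\tilde q_v/2=0$, is Hurwitz. Compactness and the monotonicity of $H$ give the first estimate. The second holds because the rotation $R^TR_k$ moves a unit vector by at most $2|\tilde q_v|\le2H$.
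\end{proof}

\subsubsection{Stability Properties}

For the sampled loop \eqref{eq:sampled}, define the size of the state and of the perturbations by
\[
z_k=|e_k|+|v_k|,\qquad
\sigma_k=\frac1h\int_{I_k}|w|\,dt+\frac{\delta_k+\delta_{k+1}}{h^2}.
\]
The next proposition provides a Lyapunov function whose constants do not depend on $h$.

\begin{proposition}\label{pr:sampled}
Let $M$ be compact and $k_p,k_d>0$. There are $\eta,h_0,\lambda,c,C>0$ such that, for $h\le h_0$ and along every trajectory of \eqref{eq:sampled}, the quantity $W_k=\frac12k_p|e_k|^2+\frac12|v_k|^2+\eta\ip{e_k}{v_k}$ satisfies
\begin{equation}\label{eq:step}
cz_k^2\le W_k\le Cz_k^2,\qquad W_{k+1}\le(1-\lambda h)W_k+Ch\sigma_k^2 .
\end{equation}
Moreover, $z(t)\le C(z_k+h\sigma_k)$ on $I_k$.
\end{proposition}

\begin{proof}
See Appendix~\ref{ap:sampled}.
\end{proof}

\begin{theorem}\label{th:sampled}
Let $M$ be compact and $k_p,k_d>0$. There are $h_0,\lambda,c,C>0$ such that, for $h\le h_0$, every trajectory of \eqref{eq:sampled} satisfies
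\begin{equation}\label{eq:sampledISS}
z(t)\le C\mathrm e^{-\lambda t}z(0)+C\big(\|w\|_\infty+\bar\delta/h^2\big),\qquad \bar\delta=\sup_k\delta_k .
\end{equation}
If $\|w\|_\infty\le c$ and $\bar\delta\le ch^2$, then $\limsup_{t\to\infty}z(t)\le C(\|w\|_\infty+\bar\delta)$. The order $h^2$ cannot be improved in general: on the unit circle, with $w=0$, errors $\bar\delta\le(1+\pi k_p)h^2$ can hold the position within $\pi k_ph^2/2$ of the antipode forever.
\end{theorem}

\begin{proof}
Iterating \eqref{eq:step} and using $z_0\le2z(0)+\delta_0$ gives \eqref{eq:sampledISS}.

If $c$ is small, \eqref{eq:sampledISS} shows that $y_k$ and $\exp_{p_k}(hv_k/2)$ eventually lie in a fixed ball about $p_d$ on which $\E$ is single-valued and Lipschitz. From then on, the trajectory also solves \eqref{eq:sampled} with exact predictions and a disturbance of norm at most $\|w\|_\infty+C\bar\delta$. A second application of \eqref{eq:sampledISS} gives the ultimate bound.

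On the circle, let $x$ be the arc length from the antipode, and choose $y_k=(-1)^kh^2$. Then $\ddot x+k_d\dot x=(-1)^kf$ on $I_k$, where $f=k_p(\pi-h^2)$. The solution with $x(0)=0$ and $\dot x(0)=-(f/k_d)\tanh(k_dh/2)$ satisfies $\dot x(t+h)=-\dot x(t)$. It is therefore $2h$-periodic, with $|\dot x|\le fh/2$ and $|x|\le fh^2/2$. Hence $\delta_k\le h^2+|x(t_k)|+h|\dot x(t_k)|/2\le(1+\pi k_p)h^2$.
\end{proof}

Lemma~\ref{le:inner} and Proposition~\ref{pr:sampled} can now be joined by a small gain argument. Let $F_*=mg\hat z+T_pp_d/L$ be the equilibrium thrust vector. It is nonzero for every target in the upper hemisphere.

\begin{theorem}\label{th:cascade}
Consider \eqref{eq:uav} controlled by \eqref{eq:force} and \eqref{eq:torque}. Assume that the cable is rigid, the thrust is not saturated, and $F_*\ne0$. Fix any positive $K_{p,t},K_{d,t},\chi,\bar v,\bar\omega$. There are $h_0,C,\lambda>0$, and for each $h\le h_0$ there is $\varepsilon_0>0$, with the following property. If $\varepsilon\le\varepsilon_0$, then from every position and every attitude, with $|v(0)|\le\bar v$ and $|\omega(0)|\le\bar\omega$,
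\begin{equation}\label{eq:cascade}
z(t)+|T(t)R(t)\hat z-F_*|+\varepsilon|\omega(t)|\le C\mathrm e^{-\lambda t}\big(z(0)+\theta_0+\varepsilon|\omega(0)|\big).
\end{equation}
\end{theorem}

\begin{proof}
The constants below do not depend on $h$ or $\varepsilon$. Take $h\le1/4$, and then $\varepsilon$ so small that
\[
\varepsilon\le h^2,\qquad C_0\mathrm e^{-c_0h/\varepsilon}\le h^2,\qquad H_0\le h .
\]
By Lemma~\ref{le:inner} and induction,
\begin{equation}\label{eq:Hk}
H_{k+1}\le h^2(H_k+\theta_k/2),\qquad H_k\le h\qquad\text{for all }k .
\end{equation}

\emph{Speed and disturbance.} Let $v_*=\max\{\bar v,\pi LK_{p,t}/K_{d,t}\}$, and suppose that $|v_k|\le v_*+1$. Then $|F_k|\le C$, so $|v|$ and $|\dot v|$ are bounded by a constant on $I_k$. By \eqref{eq:sampled}, the identity $\dot v=D_tv-|v|^2p/L^2$ and the last claim of Proposition~\ref{pr:sampled},
\[
|p-p_k|+|v-v_k|\le Ch(z_k+\sigma_k)\qquad\text{on }I_k .
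\]
Averaging \eqref{eq:w} and using Lemma~\ref{le:inner} gives $\sigma_k\le C(\varepsilon/h)(H_k+\theta_k)+Ch(z_k+\sigma_k)$. For small $h$, it follows that
\begin{equation}\label{eq:sigma}
\sigma_k\le Ch(z_k+H_k+\theta_k)\le Ch .
\end{equation}
Since $|e_k|\le\pi L$, we also have $\frac{d}{dt}|v|\le-k_d(|v|-v_*)+|w|$. Therefore
\[
|v_{k+1}|-v_*\le\mathrm e^{-k_dh}(|v_k|-v_*)+Ch^2 .
\]
By induction, $|v_k|\le v_*+Ch\le v_*+1$ for all $k$ if $h$ is small. Thus \eqref{eq:sigma} holds for all $k$.

\emph{Attitude increments.} Nonzero vectors $F,F'$ satisfy
\begin{equation}\label{eq:angle}
|F|\,\angle(F,F')\le\pi|F-F'| .
\end{equation}
Indeed, $|F-F'|\ge|F|\sin\angle(F,F')$ for an acute angle, and $|F-F'|\ge|F|$ otherwise. By \eqref{eq:force}, $|F_k-F_*|\le Cz_k$. Hence, for $k\ge1$,
\begin{equation}\label{eq:theta}
\theta_k\le\pi\,\frac{|F_k-F_*|+|F_{k-1}-F_*|}{|F_*|}\le C(z_k+z_{k-1}).
\end{equation}
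This remains true if $F_k$ or $F_{k-1}$ vanishes, because the middle term is then at least $\pi$.

\emph{Small gain.} Let $X_k=W_k+H_k^2$, and take $\lambda h\le1$. Combining \eqref{eq:step}, \eqref{eq:Hk}, \eqref{eq:sigma} and \eqref{eq:theta} gives $X_1\le C(X_0+\theta_0^2)$ and
\[
X_{k+1}\le(1-\lambda h)X_k+Ch^3(X_k+X_{k-1}),\qquad k\ge1 .
\]
If $3Ch^2\le\lambda/2$, induction yields $X_k\le2\max\{X_0,X_1\}(1-\lambda h/2)^k$. On $I_k$, the left-hand side of \eqref{eq:cascade} is at most $C(z_k+H_k+\theta_k)$, by Proposition~\ref{pr:sampled}, Lemma~\ref{le:inner} and \eqref{eq:sigma}. Together with \eqref{eq:theta}, this proves \eqref{eq:cascade} with a smaller $\lambda$.
\end{proof}

\section{Constraint Enforcement}

In the present units, the gain condition of \cite{BMS,NNG} is
\[
K_{p,t}>\frac{m|v(0)|^2}{\pi^2L^2-d(p(0))^2}.
\]
It asks for a large gain, whereas the thrust limit asks for a small one. Theorem~\ref{th:cascade} removes this conflict, so the outer gains can be chosen from the constraints alone.

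\begin{proposition}\label{pr:constraints}
In the setting of Theorem~\ref{th:cascade}, suppose that, for some $\mu$,
\begin{equation}\label{eq:gains}
\begin{gathered}
\pi LK_{p,t}+\max\{K_{d,t}\bar v,\ \pi LK_{p,t}\}<T_{max}-mg-T_p,\\
2\pi^2LK_{p,t}\le\mu<T_p-T_{c,min}.
\end{gathered}
\end{equation}
Then $h_0$ can be chosen so that every trajectory of Theorem~\ref{th:cascade} with $|F_0|\theta_0\le\mu$ satisfies $T<T_{max}$ and $T_c>T_{c,min}$ at all times. For these trajectories, the assumptions of a rigid cable and an unsaturated thrust can be dropped.
\end{proposition}

\begin{proof}
The speed bound in the proof of Theorem~\ref{th:cascade} gives
\[
T\le mg+T_p+\pi LK_{p,t}+K_{d,t}v_*+Ch,
\]
which is less than $T_{max}$ for small $h$.

For $k\ge1$, we have $|F_k-F_{k-1}|\le2\pi LK_{p,t}+Ch$. By \eqref{eq:angle}, $|F_k|\theta_k\le\pi|F_k-F_{k-1}|$, and this is immediate if either vector is zero. Hence $|F_k|\theta_k\le\mu+Ch$, which also holds for $k=0$ by assumption. Lemma~\ref{le:inner} and \eqref{eq:Hk} then give $|TR\hat z-F_k|\le\mu+Ch$ on $I_k$.

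On $I_k$, both $p_k$ and $y_k$ are within $Ch$ of $p$. Since $v_k\perp p_k$ and $e_k\perp y_k$, it follows that $\ip{F_k-mg\hat z}{\hat r}\ge T_p-Ch$. Therefore $T_c\ge T_p-\mu-Ch>T_{c,min}$ for small $h$.
\end{proof}

The centripetal term in \eqref{eq:constraints} was not used, so the result also holds for the tension as defined in \cite{NNG}. For any pull $T_p\in(T_{c,min},T_{max}-mg)$ and any speed bound $\bar v$, sufficiently small positive gains satisfy \eqref{eq:gains}. The initial position is unrestricted.

\section{Conclusions}

This paper analyzed the geodesic PD law without excluding the cut locus. Along Carath\'eodory solutions, the jumps of the law can only decrease the cross term of the usual Lyapunov function. As a consequence, the Euclidean response bounds the distance to the target exactly when the curvature is nonnegative, and all positive gains give global exponential ISS on compact manifolds. Fast sampling with a half-step prediction makes the law well defined from every state and robust to small errors. For the tethered quadrotor with a fast attitude loop, it gives convergence that is global in position and attitude and semi-global in the velocities, with explicit conditions for a taut cable. The global behavior of the unsampled cascade is not addressed here.

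\appendix

\section{Proof of Proposition \ref{pr:wellposed}}\label{ap:wellposed}

For vector fields of bounded variation, the theory of \cite{Amb} gives uniqueness among flows with bounded compression. Here uniqueness is needed among all individual trajectories. The proof uses Minty's change of variables \cite{Min} and three classical facts.
\begin{enumerate}
\item[(F1)] A differential inclusion with a bounded, upper semicontinuous right-hand side and nonempty compact convex values has solutions. The set reached from a given point at a given time is compact and connected (Kneser's theorem) \cite[Chapter~2]{AC}.
\item[(F2)] For such an inclusion, consider absolutely continuous curves whose derivatives lie within $\delta$ of the convex hull of the values taken on a $\delta$-neighborhood of the current point. Every uniform limit of such curves as $\delta\to0$ is a solution \cite[\S7]{Fil}.
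\item[(F3)] Under a Lipschitz map from a bounded subset of $\R^{2n}$ to $\R^{2n}$, almost every point has finitely many preimages. This follows from Lipschitz extension and the area formula \cite[Chapter~3]{EG}.
\end{enumerate}

\emph{Step 1: coordinates.} In a chart with metric matrix $G(x)$, use the momentum $u=G(x)\dot x$. The relaxed system is
\begin{equation}\label{eq:inclusion}
\dot x=G(x)^{-1}u,\qquad \dot u\in\mathcal F(x)+B(t,x,u),\qquad \mathcal F(x)=-k_p\conv\E(x)^\flat .
\end{equation}
The term $B$ collects the metric terms, the damping and the disturbance. It is continuous and locally Lipschitz in $(x,u)$. Adding \eqref{eq:chart} to the same inequality with $x$ and $x'$ exchanged, and taking convex combinations, gives
\begin{equation}\label{eq:monotone}
(f-f')\cdot(x-x')\ge-C|x-x'|^2,\qquad f\in\mathcal F(x),\ f'\in\mathcal F(x').
\end{equation}
Fix a small closed ball $K$ of initial states. There is $s_0>0$ such that all solutions from $K$ stay in the interior of a slightly larger ball for a time $s_0$. The system may be cut off outside that ball, so (F1) and (F2) apply. The initial time is written as $0$, and all constants are uniform for initial times in a bounded interval.

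\emph{Step 2: local uniqueness.} Let $(X,Y)$ be the difference of two solutions $(x,u)$ of \eqref{eq:inclusion} starting in $K$. By \eqref{eq:monotone}, the positivity of $G^{-1}$ and Young's inequality,
\[
\tfrac{d}{dt}(X\cdot Y)\ge c|Y|^2-C|X|^2,\qquad |\dot X|\le C(|X|+|Y|).
\]
For $s\le s_0$, the second inequality gives $\sup_{[0,s]}|X|^2\le C|X(0)|^2+Cs\int_0^s|Y|^2$. After decreasing $s_0$, it follows that
\[
X(s)\cdot Y(s)-X(0)\cdot Y(0)\ge(c-Cs^2)\int_0^s|Y|^2-Cs|X(0)|^2\ge-\tfrac14|X(0)|^2 .
\]
Expanding the squares, we obtain
\begin{equation}\label{eq:minty}
|X(0)-Y(0)|^2+|X(s)+Y(s)|^2\ge\tfrac12\big(|X(0)|^2+|Y(0)|^2+|X(s)|^2+|Y(s)|^2\big).
\end{equation}
Fix $s$, and assign to each solution from $K$ the label
\[
\big(x(0)-u(0),\ x(s)+u(s)\big)\in\R^{2n}.
\]
The labels form a bounded set. By \eqref{eq:minty}, the initial state and the state at time $s$ are both Lipschitz functions of the label. By (F3), almost every initial state has finitely many labels, so its reachable set at time $s$ is finite. By (F1), this set is connected, and is therefore a single point. Applying this to all rational $s\le s_0$ shows that, for almost every $\zeta\in K$, the solution $\Phi_t(\zeta)$ is unique on $[0,s_0]$.

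\emph{Step 3: null sets.} Replace $\mathcal F$ in \eqref{eq:inclusion} by $-k_p$ times the coordinate gradient of $V$ mollified at scale $1/j$. The resulting vector field is Lipschitz in the state. Its divergence is bounded independently of $j$, because the mollified term depends only on $x$ and appears only in the equation for $u$. By Liouville's formula, its flow $\Phi^j_t$ satisfies
\[
\operatorname{meas}\{\zeta\in K:\ \Phi^j_t(\zeta)\in O\}\le C\operatorname{meas}O
\]
for every open set $O$ and every $t\le s_0$. By (F2) and the Arzel\`a--Ascoli theorem, $\Phi^j_t(\zeta)\to\Phi_t(\zeta)$ whenever the solution from $\zeta$ is unique. Thus $\Phi$ is jointly measurable, and Fatou's lemma gives the same inequality for $\Phi_t$. In particular, preimages of null sets under $\Phi_t$ are null.

By Rademacher's theorem, $V$ is differentiable outside a null set. By Fubini's theorem, almost every trajectory therefore spends almost all its time at points where $V$ is differentiable. There $\conv\E=\E$ is a single vector. After redefining $e$ on a null set of times, such a trajectory is a solution of \eqref{eq:loop}.

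\emph{Step 4: continuation.} Relaxed solutions satisfy $\frac{d}{dt}d(p)\le|v|$ and $\frac{d}{dt}|v|\le k_pd(p)+|w|$. By Gronwall's inequality and completeness, those starting in a compact set remain in a compact set $K'$ on any bounded time interval. Cover $K'$ by finitely many balls as in Step~1, with a common $s_0$. At each time $is_0$, the states for which Step~2 or Step~3 fails form a null set. By Step~3 and induction on $i$, the initial states that reach this set also form a null set. A countable union over $i$, compact sets and time intervals completes the proof. \qed

\section{Proof of Proposition \ref{pr:sampled}}\label{ap:sampled}

The constants depend only on the embedded manifold and the gains. Since $M$ is compact, Lemma~\ref{le:support} and the expansion $\exp_y\xi=y+\xi+O(|\xi|^2)$ give, in $\R^N$,
\begin{equation}\label{eq:ambient}
V(y')\le V(y)+\ip{e}{y'-y}+C|y'-y|^2,\qquad y,y'\in M,\ e\in\E(y).
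\end{equation}
Fix $k$, and write
\[
a=|e_k|,\qquad \nu=\sup_{I_k}|v|,\qquad \sigma=\sigma_k,\qquad \Delta=y_{k+1}-y_k .
\]
All integrals are over $I_k$. We use repeatedly that $|e_k|$ and $|e_{k+1}|$ are at most the diameter of $M$, so that $a\nu^2\le C\nu^2$. No bound on the speed is assumed.

\emph{Step 1: one-step estimates.} By \eqref{eq:sampled},
\begin{equation}\label{eq:speed}
\nu\le|v_k|+Ch(a+\sigma),\qquad \nu-\inf_{I_k}|v|\le Ch(a+\nu+\sigma).
\end{equation}
The triangle inequality gives $\dist(p(t),y_k)\le2h\nu+h^2\sigma$ on $I_k$. With \eqref{eq:speed}, this proves the last claim of the proposition. In the same way,
\begin{equation}\label{eq:delta0}
|\Delta|\le\dist(y_k,y_{k+1})\le2h\nu+h^2\sigma,\qquad |e_{k+1}|\le a+2h\nu+h^2\sigma .
\end{equation}
The acceleration in $\R^N$ is $\dot v=D_tv+O(|v|^2)$. Since $e_k=\Pi(y_k)e_k$, we also have $|e_k-\Pi(p)e_k|\le C|p-y_k|$. Therefore
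\begin{equation}\label{eq:residual}
\int|\dot v+k_pe_k|\,dt\le Ch(\nu+\nu^2+\sigma).
\end{equation}
For $j=k,k+1$, we have $y_j=p_j+hv_j/2+O(h^2\nu^2+\delta_j)$. Hence
\begin{equation}\label{eq:deltaexp}
\Delta=\int v\,dt+\tfrac h2(v_{k+1}-v_k)+O\big(h^2(\nu^2+\sigma)\big).
\end{equation}
Together with \eqref{eq:residual}, this gives
\begin{equation}\label{eq:delta1}
\Big|\Delta-\int v\,dt\Big|\le Ch^2(a+\nu+\nu^2+\sigma).
\end{equation}
Integration by parts, with a weight of zero mean, also gives
\[
\int v\,dt-\tfrac h2(v_k+v_{k+1})=\int\big(t_k+\tfrac h2-t\big)(\dot v+k_pe_k)\,dt .
\]
By \eqref{eq:residual} and \eqref{eq:deltaexp}, it follows that
\begin{equation}\label{eq:delta2}
|\Delta-hv_{k+1}|\le Ch^2(\nu+\nu^2+\sigma).
\end{equation}
The half-step prediction is what removes $a$ from this last bound.

\emph{Step 2: energy.} Let $U_k=k_pV(y_k)+|v_k|^2/2$. By \eqref{eq:sampled} and \eqref{eq:ambient},
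\[
U_{k+1}-U_k\le k_p\Big\langle e_k,\ \Delta-\int v\,dt\Big\rangle+C|\Delta|^2-k_d\int|v|^2\,dt+h\nu\sigma .
\]
By \eqref{eq:delta0} and \eqref{eq:delta1}, the first two terms sum to at most $Ch^2(a^2+\nu^2+\sigma^2)$. By \eqref{eq:speed},
\[
\int|v|^2\,dt\ge\tfrac12h\nu^2-Ch^3(a^2+\nu^2+\sigma^2).
\]
For small $h$, Young's inequality then yields
\begin{equation}\label{eq:energy}
U_{k+1}-U_k\le-\tfrac14k_dh\nu^2+C_1h^2a^2+C_1h\sigma^2 .
\end{equation}

\emph{Step 3: cross term.} Let $b_k=\ip{e_k}{v_k}$. Then
\[
b_{k+1}-b_k=\ip{e_k}{v_{k+1}-v_k}+\tfrac1h\ip{e_{k+1}-e_k}{\Delta}+\tfrac1h\ip{e_{k+1}-e_k}{hv_{k+1}-\Delta}.
\]
The three terms are bounded as follows.
\begin{itemize}
\item By \eqref{eq:residual}, the first is at most $-k_pha^2+Ch\big(a(\nu+\sigma)+\nu^2\big)$.
\item Applying \eqref{eq:ambient} in both directions gives $\ip{e_{k+1}-e_k}{\Delta}\le2C|\Delta|^2$. By \eqref{eq:delta0}, the second term is at most $Ch(\nu^2+\sigma^2)$.
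\item By \eqref{eq:delta2}, the third is at most $Ch(a+|e_{k+1}|)(\nu+\nu^2+\sigma)$. By \eqref{eq:delta0} and the diameter bound, this is at most $Ch\big(a(\nu+\sigma)+\nu^2+\sigma^2\big)$.
\end{itemize}
Young's inequality now gives
\begin{equation}\label{eq:crossstep}
b_{k+1}-b_k\le-\tfrac12k_pha^2+C_2h(\nu^2+\sigma^2).
\end{equation}

\emph{Step 4: conclusion.} Choose $\eta=\min\{\sqrt{k_p}/2,\ k_d/(8C_2)\}$, and decrease $h_0$ so that $C_1h_0\le\eta k_p/4$. Since $|b_k|\le U_k/\sqrt{k_p}$, the quantity $W_k=U_k+\eta b_k$ lies between $U_k/2$ and $3U_k/2$, and is thus comparable to $z_k^2$. By \eqref{eq:energy} and \eqref{eq:crossstep},
\[
W_{k+1}-W_k\le-\tfrac18k_dh\nu^2-\tfrac14\eta k_pha^2+Ch\sigma^2 .
\]
Since $\nu\ge|v_k|$, this proves \eqref{eq:step}. \qed

\end{document}
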